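# The Label Cost of Combining Black Boxes across Distinct Feature Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor trained on one feature set can be carried to another through unlabeled records that contain both. Existing theory uses its outputs as pseudo-responses and learns whatever they miss from labels. We use each black box instead as a constraint on the full regression, and determine how many labels are then needed. Suppose the mean response is an unknown increasing function of one unknown score per feature set. Given the feature distribution, the scores may be arbitrary measurable functions on arbitrary spaces. With $n_T$ labels, the risk is at most the rate for the outer function alone, plus the excess risk of the black boxes, plus $(d/n_T)\log(e+n_T/d)$. Here $d$ counts the nonlinear canonical correlations between the feature sets that exceed a fixed threshold. The last term is sharp, including its logarithm. For a known outer function of the scores there is a dichotomy: no labels are needed if it is additive up to a link, and at least order $d$ are needed otherwise. With a finite unlabeled sample, an adaptive estimator attains the minimax rate over Hölder classes, up to one logarithm in one term. When the feature sets share continuous coordinates, the label cost of the scores depends only on the shared dimension.

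## 1 Introduction

Organizations accumulate predictors for the same response, each tied to the instrument on which it was trained. One risk score reads images, another reads laboratory results, and a new clinic records something different from both. The training data are unavailable and new labels are scarce. Unlabeled records that carry all the measurements are often plentiful.

Kwon and Ham (2026) formalized this problem. For a black box $\widehat f$ on features $Z$, they write the regression on the target features $X$ as $g=h+\delta$, where $h(X)=\mathbb E[\widehat f(Z)\mid X]$. They learn $h$ from unlabeled pairs and the non-transferable part $\delta$ from labels. Their bound improves on learning from scratch when $\delta$ is small or smooth. With several black boxes, they guarantee the rate of the best one, up to a validation cost.

This leaves open how many labels the problem itself requires. Figure 1 states the problem.

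> **Goal:** Estimate $g(X)=\mathbb E[Y\mid X]$.
>
> **Given:**
> - Black boxes $\widehat f_\ell$ approximating $\mathbb E[Y\mid Z_\ell]$, for $\ell=1,\dots,L$.
> - An unlabeled sample $\mathcal D_A$ of $n_A$ copies of $W=(X,Z_1,\dots,Z_L)$.
> - A labeled sample $\mathcal D_T$ of $n_T$ copies of $(X,Y)$.
>
> *Figure 1: The response is never observed together with any source feature.*

A small example shows that $\delta$ can be a poor guide to the answer. Let $X=(Z,V)$ with $V$ binary, put $\pi(Z)=\mathbb P(V=1\mid Z)$, and suppose $g(X)=\{a(Z)+V\}/2$ for an unknown $a$. If $\widehat f=\mathbb E[Y\mid Z]$, then $\delta(X)=\{V-\pi(Z)\}/2$. This function can be large and arbitrarily rough, yet it can be learned without labels.

We show that this phenomenon extends to the model

$$
\mathbb E[Y\mid W]=\Psi\{a_1(Z_1),\dots,a_L(Z_L),X\},\tag{1}
$$

where the scores $a_\ell$ and the outer function $\Psi$ are unknown and $\Psi$ increases in each score. With unlimited unlabeled data, Theorem 1 gives

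$$
\text{risk}\ \lesssim\ \text{rate for }\Psi\text{ alone}\ +\ \text{excess risk of the black boxes}\ +\ \frac d{n_T}\log\Big(e+\frac{n_T}d\Big).
$$

The *overlap* $d$ counts the strong canonical correlations between one feature set and the others. Neither the dimension of the source features nor the regularity of the scores enters. For example, two exact black boxes with bounded overlap give the rate $n_T^{-2/3}$ for an unknown smooth $\Psi(t_1,t_2)$, even if the scores are merely measurable. Without the black boxes, no estimator is uniformly consistent in this model.

Theorem 2 gives the corresponding bound for finite $n_A$, without knowledge of $d$ or of the accuracy of the black boxes. Theorem 3 shows that the overlap term is sharp and identifies the outer functions of the scores that escape it. Theorem 4 is a minimax lower bound against all estimators that use both samples and the black boxes. Theorem 5 treats feature sets that share continuous coordinates.

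### 1.1 Related literature

For a black box on the target feature space, minimax theory for correcting its residual is due to Li and Zhang (2026) and Zhou (2026). Xia and Wainwright (2024) and Su, Zhou and Huang (2026) calibrate auxiliary information and then regress the calibrated values on $X$. Their labeled sample must contain the auxiliary variable, whereas ours does not. Yamane et al. (2021) learn $g$ through a single mediator that is sufficient for the mean of $Y$. Zheng, Huang and Zhao (2026) study distinct feature spaces in linear regression. Lin and Chen (2023) study the sample complexity of aggregating Bayesian forecasts from the forecasts alone.

The idea of using external information as moment constraints is due to, among others, Imbens and Lancaster (1994), Chatterjee et al. (2016), and Kundu, Tang and Chatterjee (2019). Their target models are parametric. Two cases of identification in (1) are also classical. For $L=1$ and known $\Psi$, the score is recovered by monotone inversion, as in Berry (1994). For additive models with a known link, the marginal regressions determine the full regression, which underlies iterative scaling and backfitting (Csiszár, 1975; Breiman and Friedman, 1985). For general $\Psi$ identification fails, and our main contribution is a sharp bound on the remaining ambiguity.

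Canonical correlations govern label complexity in the multi-view regression of Kakade and Foster (2007). There each view is nearly sufficient, so the target lies near the strongly correlated directions. Our feature sets may be complementary, and the target need not lie near those directions.

Our proofs borrow three ideas. Lemma S.1 is an operator version of a threshold-rank inequality of Anderson et al. (2025), which adapts arguments of Buhai et al. (2025) and Barak, Raghavendra and Steurer (2011). The repeated halving in Proposition S.1 resembles dimension bounds for invariant sets (Mañé, 1981). Lemma S.5 is a differential form of the separability conditions of Leontief (1947) and Debreu (1960). We prove all three statements in full.

### 1.2 Organization

Section 2 defines the model and the overlap, and Section 3 describes the estimator. Section 4 contains the upper and lower bounds. Section 5 treats shared coordinates, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

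## 2 Transfer learning from several black boxes

Let $Y\in[0,1]$, and let $X,Z_1,\dots,Z_L$ take values in arbitrary measurable spaces. The black boxes are fixed $[0,1]$-valued functions satisfying

$$
\|\widehat f_\ell(Z_\ell)-\mathbb E[Y\mid Z_\ell]\|_2\le\epsilon,\qquad \ell=1,\dots,L.\tag{2}
$$

Thus $\epsilon^2$ bounds the excess risk of each black box on its own features. It can be zero even when every black box predicts $Y$ poorly.

### 2.1 Decomposition: scores and outer function

A *score vector* is a tuple $a=(a_1,\dots,a_L)$ of measurable maps $a_\ell:\mathcal Z_\ell\to[0,1]$. Fix $0<\lambda\le1\le\Lambda$. A measurable $\Psi:[0,1]^L\times\mathcal X\to[0,1]$ is *regular* if it is continuously differentiable in $t$ and, for all $\ell,t,t',x$,

$$
\lambda\le\partial_\ell\Psi(t,x)\le\Lambda,\qquad
|\partial_\ell\Psi(t,x)-\partial_\ell\Psi(t',x)|\le\Lambda\|t-t'\|_\infty .\tag{3}
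$$

Write $\mu_{\Psi,a}(W)$ for the right side of (1). The model allows interactions between feature sets, provided the ranking of two values of $Z_\ell$ does not reverse as the other features change. Subject to (3), it contains generalized additive models with an unknown link, and networks that pass one scalar per modality to an increasing fusion layer.

Exact black boxes impose the equations

$$
\mathbb E[\mu_{\Psi,a}(W)\mid Z_\ell]=\widehat f_\ell(Z_\ell),\qquad \ell=1,\dots,L.\tag{4}
$$

These equations involve no labels. They are nonlinear, and even for known $\Psi$ they can have many solutions with different values of $g$. Note also that $\widehat f_\ell$ need not be a function of $a_\ell$, because it absorbs the effects of correlated features.

### 2.2 Quantifying overlap

Fix the constants

$$
M=\lceil32L\Lambda/\lambda\rceil,\qquad \theta=\{\lambda/(64L\Lambda M^L)\}^2 .\tag{5}
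$$

For random elements $U,V$, let $d(U,V)$ be the smallest dimension of a subspace $\mathcal E\subset L^2(V)$ such that

$$
\|\mathbb E[v(V)\mid U]\|_2\le\theta\|v\|_2\quad\text{for all }v\perp\mathcal E .
$$

When the conditional expectation operator is compact, this is the number of nonlinear canonical correlations above $\theta$, including the trivial one. The *overlap* is

$$
d=\max_\ell d(Z_\ell,Z_{-\ell})\in\{1,2,\dots,\infty\},
$$

where $Z_{-\ell}$ collects the other source features. It does not involve $X$. Some examples follow.

- If $L=1$, or the feature sets are independent, then $d=1$.
- If the feature sets are independent given a latent class with $k$ levels, then $d\le k$.
- By the Hilbert–Schmidt bound, $d(U,V)\le\{1+\chi^2(P_{UV}\,\|\,P_U\otimes P_V)\}/\theta^2$.

## 3 Estimation

### 3.1 Function classes

With a finite unlabeled sample we use classes $\mathcal F$ for $\Psi$, $\mathcal A_\ell$ for $a_\ell$, and $\mathcal G$ for $g$. All consist of measurable $[0,1]$-valued functions. For such a class $\mathcal H$, let $\mathcal H_r\subset\mathcal H$ be a smallest $r$-net in the supremum norm, and put $H_{\mathcal H}(r)=\log|\mathcal H_r|$. Set $H_{\mathcal A}=\sum_\ell H_{\mathcal A_\ell}$.

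### 3.2 Two-step procedure with screening

Let $P_n$ and $\|\cdot\|_n$ denote the empirical mean and norm on $\mathcal D_A$, and let $\mathcal R=\{2^{-j}:0\le j\le\log_2n_T\}$. All choices below are among finitely many objects, with ties broken by a fixed order.

> **Algorithm 1.**
>
> **Step 1 (unlabeled data).** For each $(\zeta,\tau,\nu)\in\mathcal R^3$, build a list as follows.
>
> (a) *Screen.* Keep each $(\Psi,a)\in\mathcal F_\zeta\times\prod_\ell\mathcal A_{\ell,\zeta}$ such that, for every $\ell$ and every difference $v$ of two members of $\mathcal A_{\ell,\zeta}$,
> $$|P_n\{(\mu_{\Psi,a}-\widehat f_\ell)v\}|\le\tau(\|v\|_n+\tau).$$
> (b) *Thin.* Among the surviving functions $\mu_{\Psi,a}$, keep a maximal subset whose pairwise $\|\cdot\|_n$-distances exceed $\nu$.
>
> (c) *Project.* For each remaining $\mu$, list a minimizer $\widehat g_\mu$ of $P_n\{\mu(W)-h(X)\}^2$ over $h\in\mathcal G_\zeta$.
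>
> **Step 2 (labeled data).** Split $\mathcal D_T$ into two halves. On the first, pick the least squares element of each nonempty list. On the second, pick the least squares element among these winners.
>
> **Output:** the selected function $\widehat g$.

The nets in (a) may be enormous. The point of the theory is that few functions remain after (b), so few labels suffice to choose among them. The value $\tau=1$ switches screening off, which protects against inaccurate black boxes.

## 4 Theory

We measure error by $R(\widehat g,g)=\|\widehat g-g\|_{L^2(P_X)}^2$.

### 4.1 Assumptions

**Assumption A.** The samples $\mathcal D_A$ and $\mathcal D_T$ are independent i.i.d. samples from the marginals of one law of $(W,Y)$, with $n_A\ge n_T\ge2$. The black boxes satisfy (2).

**Assumption B.** Model (1) holds for some score vector and some $\Psi\in\mathcal F$. The class $\mathcal F$ is known, totally bounded, and consists of regular functions.

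**Assumption C.** We have $a_\ell\in\mathcal A_\ell$, and $g$ has a version in $\mathcal G$. These classes are known and totally bounded.

For $\mathcal H\in\{\mathcal F,\mathcal A,\mathcal G\}$, define

$$
\phi_n^{\mathcal H}=\inf_{0<r\le1}\Big\{r^2+\frac{H_{\mathcal H}(r)+\log(e/r)}n\Big\},\qquad
\omega_n(d)=\min\Big\{1,\ \frac dn\log\Big(e+\frac nd\Big)\Big\}.
$$

The first quantity is the usual entropy rate. A Hölder ball of order $\beta$ on $[0,1]^p$ has $H(r)\lesssim r^{-p/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), so $\phi_n\lesssim n^{-2\beta/(2\beta+p)}$. The compositional classes of Schmidt-Hieber (2020), used by Kwon and Ham, are also admissible.

### 4.2 Prediction risk bounds

We begin with unlimited unlabeled data. Assumption C is then unnecessary.

**Theorem 1.** *Under Assumptions A and B, there is an estimator, depending on $\mathcal D_T$, the black boxes, $\epsilon$ and the law of $W$, such that*

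$$
\mathbb ER(\widehat g,g)\le C\{\phi_{n_T}^{\mathcal F}+\epsilon^2+\omega_{n_T}(d)\}.
$$

*The constant $C$ depends only on $L,\lambda,\Lambda$.*

The first term is the entropy rate we would obtain if the scores were revealed. Given exact black boxes, the $L$ unknown measurable functions therefore cost about as much as $d$ real parameters. The class of all regular $\Psi$ that do not depend on $x$ lies in a Hölder ball of order two. For this class the first term is $O(n_T^{-4/(4+L)})$.

The idea of the proof is as follows. If two solutions of (4) differ in the $\ell$th score, monotonicity forces the other scores to offset the difference. The offset passes through weighted conditional expectations, which are small outside $O(d)$ directions. Specifying $O(d)$ bits thus halves the diameter of any set of solutions.

**Theorem 2.** *Under Assumptions A–C, the output of Algorithm 1 satisfies*

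$$
\mathbb ER(\widehat g,g)\le C\Big[\phi_{n_A}^{\mathcal G}+\phi_{n_A}^{\mathcal A}+\phi_{n_T}^{\mathcal F}+\min\big\{\phi_{n_T}^{\mathcal A},\ \epsilon^2+\omega_{n_T}(d)\big\}\Big].\tag{6}
$$

*If every $\Psi\in\mathcal F$ depends on $t$ only through $t_1+\dots+t_L$, then also, for any overlap,*

$$
\mathbb ER(\widehat g,g)\le C\Big[\phi_{n_T}^{\mathcal F}+\epsilon+\big(\phi_{n_A}^{\mathcal G}+\phi_{n_A}^{\mathcal A}+\phi_{n_A}^{\mathcal F}\big)^{1/2}\Big].\tag{7}
$$

*The constant $C$ depends only on $L,\lambda,\Lambda$.*

When the black boxes are accurate and the overlap is moderate, the unlabeled sample pays for the complexity of both $g$ and the scores. The algorithm uses neither $\epsilon$ nor $d$.

**Remark 1 (Biased black boxes).** Suppose (2) holds only for an unknown one of $N$ fixed corrections of the black boxes, such as a net of recalibrations. Run Step 1 for each correction and include all the lists in Step 2. By Lemma S.2, both bounds increase by at most $C(\log N)/n_T$.

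### 4.3 When black boxes replace labels

#### 4.3.1 The price of overlap

Fix a regular $\Psi$. Let $\mathfrak M(\Psi,d,n_T)$ be the minimax risk when $\Psi$, the law of $W$ and exact black boxes are given to the estimator. The supremum is over all scores and all feature laws with overlap at most $d$. Call $\Psi(t)$ *additive up to a link* if $\Psi(t)=\sigma\{\sum_\ell\psi_\ell(t_\ell)\}$ for continuous, strictly increasing $\sigma,\psi_1,\dots,\psi_L$.

**Theorem 3.** *Let $L\ge2$ and $d\ge2$.*

*(i) Every regular $\Psi$ satisfies $\mathfrak M(\Psi,d,n_T)\le C\omega_{n_T}(d)$. For $L=2$, $\lambda=1/16$, $\Lambda=1$ and each finite $d$ and $n_T$, some regular $\Psi$ satisfies $\mathfrak M(\Psi,d,n_T)\ge c\,\omega_{n_T}(d)$, with $c>0$ universal.*

*Now suppose that $\Psi$ does not depend on $x$, and allow any target space.*

*(ii) If $\Psi$ is additive up to a link, then $g$ can be recovered exactly without labels, even when $d=\infty$.*

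*(iii) Otherwise there is $c_\Psi>0$ such that $\mathfrak M(\Psi,d,n_T)\ge c_\Psi\min\{1,d/n_T\}$ for all $d$ and $n_T$.*

Part (ii) is the classical identification argument. Part (iii) shows that it extends to no other regular function of the scores, and part (i) gives the exact worst-case cost of its failure.

#### 4.3.2 The minimax rate

Let $L\ge2$, $\mathcal Z_\ell=[0,1]^{p_Z}$ and $\mathcal X=[0,1]^{p_X}$. Let $\mathcal A_\ell$ and $\mathcal G$ be the $[0,1]$-valued members of Hölder balls of radius $K$ and orders $\beta_a$ and $\beta_g$. Fix any regular $\Psi_0:[0,1]^L\to[1/4,3/4]$ that is not additive up to a link. Let $\mathcal F$ consist of the functions $\Psi_0(t)+\gamma(x)$, where $|\gamma|\le1/4$ and $\gamma$ lies in the Hölder ball of radius $K$ and order $\beta_\gamma$. Put

$$
\rho_a=\frac{2\beta_a}{2\beta_a+p_Z},\qquad
\rho_g=\frac{2\beta_g}{2\beta_g+p_X},\qquad
\rho_\gamma=\frac{2\beta_\gamma}{2\beta_\gamma+p_X}.
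$$

**Theorem 4.** *Suppose $\rho_g\le\min\{\rho_a,\rho_\gamma\}$ and $K$ is sufficiently large. There is $c>0$ such that, for all $n_A\ge n_T\ge2$, $\epsilon\ge0$ and $d\ge1$,*

$$
\inf_{\widehat g}\sup\mathbb ER(\widehat g,g)\ge c\Big[n_A^{-\rho_g}+n_T^{-\rho_\gamma}+\min\Big\{n_T^{-\rho_a},\ \epsilon^2+\frac d{n_T}\Big\}\Big].
$$

*The infimum is over all estimators based on both samples and the black boxes. The supremum is over all laws and black boxes that satisfy Assumptions A–C with overlap at most $d$.*

The condition on $\rho_g$ says that the target is the hardest function in the problem. Bound (6) gives the same expression with $\omega_{n_T}(d)$ in place of $d/n_T$, so the two agree up to one logarithm in one term. Once $d\ge n_T^{1-\rho_a}$, even exact black boxes cannot improve on the rate obtained with screening switched off.

#### 4.3.3 Necessity of the other ingredients

**Proposition 1.** *Take $L=2$, $d=1$, $\epsilon=0$ and a known $\Psi$ in the setting of Theorem 1. After any one of the following changes, there is a $\Psi$ for which the minimax risk does not tend to zero as $n_T\to\infty$:*

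*(a) the black boxes are withheld;*

*(b) only the laws of $(X,Z_1)$ and $(X,Z_2)$ are given, instead of the law of $W$;*

*(c) the partial derivatives of $\Psi$ may change sign.*

For one black box, our data are those of Kwon and Ham. For several, they use a separate sample of pairs for each black box. Part (b) explains why we require joint unlabeled records.

## 5 Extension to shared features

Feature sets often have some variables in common. Let $Z_\ell=(S,V_\ell)$ with $S\in[0,1]^{p_0}$. If $S$ is continuous and $L\ge2$, then $d=\infty$. We assume the following.

- The law of $(S,V_1,\dots,V_L)$ has a density in $[1/B,B]$ with respect to some product of probability measures.
- The admissible scores satisfy $|a_\ell(s,v)-a_\ell(s',v)|\le K\|s-s'\|_\infty^\beta$, where $0<\beta\le1$.

No regularity in $v$ is imposed.

**Theorem 5.** *Under these conditions, Theorem 1 and bound (6) hold with $\omega_{n_T}(d)$ replaced by*

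$$
\big(n_T^{-1}\log n_T\big)^{2\beta/(2\beta+p_0)},
$$

*with constants that depend also on $B,K,\beta,p_0$. Conversely, let $L=2$ and $B\ge4$, and let $\Psi(t)$ be regular and not additive up to a link. Then the minimax risk is at least $c\,n_T^{-2\beta/(2\beta+p_0)}$, even if $\Psi$, the law of $W$ and exact black boxes are given.*

The label cost of the scores is thus set by the dimension of the intersection of the feature sets, however large their union is.

## 6 Discussion

Accurate black boxes and unlabeled records determine the scores of a monotone model up to about $d$ parameters. Labels are needed only for these parameters and for the outer function.

Our assumptions and those of Kwon and Ham are not nested. They allow an arbitrary black box, while we need it to be close to a conditional mean, up to the corrections of Remark 1. Algorithm 1 is an exhaustive search, and we make no claim of computational efficiency or empirical performance. The threshold $\theta$ and the constants deteriorate quickly with $L$ and $\Lambda/\lambda$. Efficient algorithms, bounds for growing $L$, and the case $\beta>1$ of Theorem 5 remain open.

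---

# Supplementary Material

Section S2 proves the upper bounds, Section S3 the results of Section 4.3, and Section S4 Theorem 5. Auxiliary results are stated where they are needed and proved in Section S5.

## S1 Notation

Write $\mu^*=\mathbb E[Y\mid W]$, and identify $a_\ell$ with the random variable $a_\ell(Z_\ell)$. For score vectors put $\|a-a'\|=\max_\ell\|a_\ell-a'_\ell\|_2$. By (3),

$$
\|\mu_{\Psi,a}-\mu_{\Psi',a'}\|_2\le\|\Psi-\Psi'\|_\infty+L\Lambda\|a-a'\|,\tag{S.1}
$$

and the same holds with supremum norms throughout. In upper bounds, $C$ depends only on $L,\lambda,\Lambda$ unless stated otherwise. In lower bounds, constants may depend on the fixed outer function and class parameters.

For $0<r<1$ we have

$$
r^2\ge2\phi_n^{\mathcal H}\ \Rightarrow\ H_{\mathcal H}(r)+\log(e/r)\le nr^2,\qquad
r^2\ge\omega_n(d)\ \Rightarrow\ d\log(e/r)\le2nr^2.\tag{S.2}
$$

For the first implication, choose $r_0$ at which the expression defining $\phi_n^{\mathcal H}$ is at most $r^2$. Then $r_0\le r$, and entropy is nonincreasing. For the second, $r^2\ge d/n$ gives $\log(e/r)\le2\log(e+n/d)$.

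## S2 Proofs for Section 4.2

### S2.1 Technical tools

**Lemma S.1.** *Let $d(U,V)\le d<\infty$, and let $\kappa$ be any random variable on the same probability space with $|\kappa|\le1$. There is a subspace $\mathcal E_\kappa\subset L^2(V)$ of dimension at most $d/\theta$ such that*

$$
\|\mathbb E[\kappa\,v(V)\mid U]\|_2\le\sqrt{2\theta}\,\|v\|_2\quad\text{for all }v\perp\mathcal E_\kappa .
$$

**Lemma S.2.** *Let $\widehat h$ be the least squares element of a finite class $\mathcal H$ of $[0,1]$-valued functions, based on $n$ i.i.d. copies of $(X,U)$. Suppose $U\in[0,1]$, and put $m=\mathbb E[U\mid X]$. For $x>0$, with probability at least $1-2|\mathcal H|e^{-x}$,*

$$
\|\widehat h-m\|_2^2\le3\min_{h\in\mathcal H}\|h-m\|_2^2+20x/n .
$$

*In expectation, the same holds with $C\log(2|\mathcal H|)/n$ as the last term.*

The next proposition is the core of the paper.

**Proposition S.1.** *Fix a regular $\Psi$, write $\mu_a=\mu_{\Psi,a}$, and suppose $d<\infty$. Let $\eta>0$, and let $\mathcal B$ be a set of score vectors such that*

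$$
\mathbb E[(\mu_a-\mu_{a'})(a_\ell-a'_\ell)]\le\eta(\|a-a'\|+\eta)\quad\text{for all }a,a'\in\mathcal B\text{ and all }\ell.\tag{S.3}
$$

*Then $\mathcal B$ can be partitioned into at most $\exp\{Cd\log_+(1/\eta)\}$ sets of diameter at most $16\eta/\lambda$.*

*Proof.* We show that any nonempty $\mathcal B'\subset\mathcal B$ of diameter at most $R$, where $R\ge16\eta/\lambda$, splits into at most $e^{Cd}$ sets of diameter at most $R/2$. Starting from $R=1$, at most $\log_+(1/\eta)/\log2$ rounds then prove the claim. Fix $a^0\in\mathcal B'$.

**Step 1: reduce the effect of the other scores to finitely many fixed weights.** Fix $\ell$, and write the $\ell$th argument of $\Psi$ first. For $t\in[0,1]$, $s\in[0,1]^{L-1}$ and $j\ne\ell$, define the random variable

$$
k_j(t,s)=\int_0^1\partial_j\Psi\{t,\ a^0_{-\ell}+y(s-a^0_{-\ell}),\ X\}\,dy .
$$

By (3), it is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $(t,s)$ for the supremum norm. For $a\in\mathcal B'$,

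$$
D_a(t):=\Psi(t,a_{-\ell},X)-\Psi(t,a^0_{-\ell},X)=\sum_{j\ne\ell}k_j(t,a_{-\ell})(a_j-a_j^0).
$$

Partition $[0,1]$ into $M$ intervals $\mathcal I_m$, and $[0,1]^{L-1}$ into $M^{L-1}$ cubes $\mathcal Q_q$, all of side $1/M$. Let $\kappa_{mqj}$ be the value of $k_j$ at the center of $\mathcal I_m\times\mathcal Q_q$. It does not depend on $a$. Put

$$
v^a_{qj}=(a_j-a_j^0)\,\mathbf 1\{a_{-\ell}\in\mathcal Q_q\}\in L^2(Z_{-\ell}),\qquad\|v^a_{qj}\|_2\le R .
$$

Pointwise on the sample space, and for every $t\in\mathcal I_m$,

$$
\Big|D_a(t)-\sum_{q,j}\kappa_{mqj}v^a_{qj}\Big|\le\frac\Lambda M\sum_{j\ne\ell}|a_j-a_j^0| .\tag{S.4}
$$

**Step 2: assign $O(d)$ bits to each score vector.** Apply Lemma S.1 with $U=Z_\ell$, $V=Z_{-\ell}$ and $\kappa=\kappa_{mqj}/\Lambda$. Let $\Pi_{mqj}$ be the orthogonal projection onto the resulting subspace. By the volume bound, the ball of radius $R$ in this subspace can be partitioned into at most $(1+4/\sqrt\theta)^{d/\theta}$ cells of diameter at most $\sqrt\theta R$.

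Group the elements of $\mathcal B'$ by the cells containing $\Pi_{mqj}v^a_{qj}$, over all $\ell,m,q,j$. There are at most $L^2M^L$ such indices, so there are at most $e^{Cd}$ groups. If $a,a'$ lie in the same group, splitting $v^a_{qj}-v^{a'}_{qj}$ into its projection and the remainder gives

$$
\big\|\mathbb E[\kappa_{mqj}(v^a_{qj}-v^{a'}_{qj})\mid Z_\ell]\big\|_2\le\Lambda\big(\sqrt\theta R+2\sqrt{2\theta}R\big)\le4\Lambda\sqrt\theta R .\tag{S.5}
$$

**Step 3: bound the diameter of a group.** Let $a,a'$ lie in the same group, and put $u_\ell=a_\ell-a'_\ell$. Then

$$
\mu_a-\mu_{a'}=\{\Psi(a_\ell,a_{-\ell},X)-\Psi(a'_\ell,a_{-\ell},X)\}+\{D_a(a'_\ell)-D_{a'}(a'_\ell)\}.
$$

The product of $u_\ell$ and the first bracket is at least $\lambda u_\ell^2$. For the second bracket, apply (S.4) to both $a$ and $a'$ at $t=a'_\ell$. The variable $u_\ell\mathbf 1\{a'_\ell\in\mathcal I_m\}$ is a function of $Z_\ell$ with norm at most $R$. Hence (S.5) and (5) give

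$$
\begin{aligned}
\big|\mathbb E[u_\ell\{D_a(a'_\ell)-D_{a'}(a'_\ell)\}]\big|
&\le\frac{2L\Lambda R^2}M+\sum_{m,q,j}\big|\mathbb E[u_\ell\mathbf 1\{a'_\ell\in\mathcal I_m\}\,\kappa_{mqj}(v^a_{qj}-v^{a'}_{qj})]\big|\\
&\le\Big(\frac{2L\Lambda}M+4LM^L\Lambda\sqrt\theta\Big)R^2\le\frac{\lambda R^2}8 .
\end{aligned}
$$

Combining this with (S.3) and $\eta\le\lambda R/16$ yields

$$
\lambda\|u_\ell\|_2^2\le\lambda R^2/8+\eta(R+\eta)\le\lambda R^2/4 .
$$

This holds for every $\ell$, so $\|a-a'\|\le R/2$. ∎

We next let $\Psi$ vary. We also allow the features to be coarsened, which is needed only for Theorem 5. Elsewhere we take $\bar Z_\ell=Z_\ell$.

**Proposition S.2.** *Let $0<r\le1$ and $A\ge1$. Let $\mathcal S$ be a set of pairs $(\Psi,a)$ with $\Psi\in\mathcal F$, any two of which satisfy*

$$
\mathbb E[(\mu_{\Psi,a}-\mu_{\Psi',a'})(a_\ell-a'_\ell)]\le Ar(\|a_\ell-a'_\ell\|_2+r)\quad\text{for all }\ell.\tag{S.6}
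$$

*Let $\bar Z_\ell$ be a function of $Z_\ell$, and let $\bar d<\infty$ be the overlap of $(\bar Z_1,\dots,\bar Z_L)$. Suppose each $a_\ell$ occurring in $\mathcal S$ is uniformly within $r$ of a score $\bar a_\ell(\bar Z_\ell)$. Then $\mathcal S$ splits into at most*

$$
\exp\{H_{\mathcal F}(r)+C\bar d\log(e/r)\}
$$

*parts, on each of which the functions $\mu_{\Psi,a}$ have $L^2$-diameter at most $CAr$.*

*Proof.* Group the pairs by a point $\bar\Psi\in\mathcal F_r$ within $r$ of $\Psi$. For two pairs in one group, put

$$
\Delta=\mu_{\Psi,a}-\mu_{\Psi',a'},\quad\bar\Delta=\mu_{\bar\Psi,\bar a}-\mu_{\bar\Psi,\bar a'},\quad u=a-a',\quad\bar u=\bar a-\bar a' .
$$

We have $\|u_\ell-\bar u_\ell\|_2\le2r$. By (S.1), $\|\Delta-\bar\Delta\|_2\le Cr$ and $\|\bar\Delta\|_2\le L\Lambda\|\bar u\|$. Therefore

$$
\mathbb E[\bar\Delta\bar u_\ell]=\mathbb E[\Delta u_\ell]+\mathbb E[(\bar\Delta-\Delta)u_\ell]+\mathbb E[\bar\Delta(\bar u_\ell-u_\ell)]\le CAr(\|\bar u\|+r).
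$$

Thus the vectors $\bar a$ in one group satisfy (S.3) for $\bar\Psi$ and the features $\bar Z_\ell$, with $\eta=CAr\ge r$. Apply Proposition S.1 to each group, and use $\|\Delta\|_2\le L\Lambda\|\bar u\|+Cr$. ∎

### S2.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put $r^2=2\phi_{n_T}^{\mathcal F}+\epsilon^2+\omega_{n_T}(d)$. We may assume $r<1$, since the loss of a $[0,1]$-valued estimator is at most one. Let $\mathcal S$ contain all $(\Psi,a)$ with $\Psi\in\mathcal F$ and

$$
\|\mathbb E[\mu_{\Psi,a}\mid Z_\ell]-\widehat f_\ell\|_2\le\epsilon\quad\text{for all }\ell .
$$

This set is known and contains the truth. Conditioning on $Z_\ell$ and using Cauchy–Schwarz gives (S.6) with $A=2$.

Choose one representative $\mu$ from each part in Proposition S.2, and list the functions $\mathbb E[\mu\mid X]$. By (S.2), the list has log-cardinality at most $Cn_Tr^2$. Conditional expectation is a contraction, so one member is within $Cr$ of $g$. By Lemma S.2, least squares over the list has risk at most $Cr^2$. ∎

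*Proof of Theorem 2.* Put $\Phi=\phi_{n_A}^{\mathcal G}+\phi_{n_A}^{\mathcal A}+\phi_{n_A}^{\mathcal F}$, and note that $\phi_{n_A}^{\mathcal F}\le\phi_{n_T}^{\mathcal F}$. It suffices to bound the risk by $Cb$ in each of three cases:

- **Case 1:** $b=\Phi+\phi_{n_T}^{\mathcal F}+\epsilon^2+\omega_{n_T}(d)$.
- **Case 2:** $b=\Phi+\phi_{n_T}^{\mathcal F}+\phi_{n_T}^{\mathcal A}$.
- **Case 3:** $b=\Phi^{1/2}+\phi_{n_T}^{\mathcal F}+\epsilon$, under the condition for (7).

Choose an integer power of two, $r$, with $2b\le r^2<8b$. We may assume that $r$ is below a small constant. Set $\zeta=r$ in Cases 1 and 2, and $\zeta=r^2$ in Case 3. Then $\zeta^2\ge2\Phi$ in all cases, and $\zeta\ge\epsilon$ in Cases 1 and 3. By (S.2), $n_Tr^2\ge\log(e/r)$. Hence $r,\zeta\in\mathcal R$, and

$$
\log n_T=\log(n_Tr^2)+2\log(1/r)\le3n_Tr^2 .\tag{S.7}
$$

**Step 1: a good event for $\mathcal D_A$.** Let $\mu,\mu'$ range over the functions built from the $\zeta$-nets, and $v$ over the differences used in screening. Bernstein's inequality states that, if $|\xi|\le1$, then with probability at least $1-2e^{-x}$,

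$$
|P_n\xi-\mathbb E\xi|\le\sqrt{2x\,\mathbb E\xi^2/n_A}+x/n_A .\tag{S.8}
$$

Apply it to $(\mu-\widehat f_\ell)v$, to $v^2$ and to $(\mu-\mu')^2$. Also apply Lemma S.2 to each regression in Step 1(c) of the algorithm. By (S.2), each net has log-cardinality at most $n_A\zeta^2$, and $n_A\zeta^2\ge\log(e/\zeta)$. A union bound with $x=Cn_A\zeta^2$ gives an event $\Omega$, of probability at least $1-\zeta^2$, on which

$$
|(P_n-\mathbb E)\{(\mu-\widehat f_\ell)v\}|\le C\zeta(\|v\|_2+\zeta),\tag{S.9}
$$

$$
\|w\|_n\le2\|w\|_2+C\zeta,\quad\|w\|_2\le2\|w\|_n+C\zeta\qquad(w=v\text{ or }w=\mu-\mu'),\tag{S.10}
$$

$$
\|\widehat g_\mu-g\|_2\le3\|\mu-\mu^*\|_2+C\zeta .\tag{S.11}
$$

For (S.11) we used $\|\mathbb E[\mu\mid X]-g\|_2\le\|\mu-\mu^*\|_2$ and the fact that $\mathcal G_\zeta$ contains a function within $\zeta$ of $g$. We work on $\Omega$ in the next two steps.

**Step 2: screening.** By (S.1), some net function $\mu^\circ$ is uniformly within $C\zeta$ of $\mu^*$. In Case 2 take $\tau=1$, so that every pair survives. In Cases 1 and 3, (2) gives

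$$
|\mathbb E[(\mu^\circ-\widehat f_\ell)v]|\le(C\zeta+\epsilon)\|v\|_2 .
$$

By (S.9) and (S.10), $\mu^\circ$ then survives for $\tau=C_1\zeta$, where $C_1$ is a sufficiently large fixed power of two. The same inequalities show that every survivor satisfies $|\mathbb E[(\mu-\widehat f_\ell)v]|\le C\zeta(\|v\|_2+\zeta)$. Take $v=a_\ell-a'_\ell$ for two survivors and subtract to obtain

$$
\mathbb E[(\mu_{\Psi,a}-\mu_{\Psi',a'})(a_\ell-a'_\ell)]\le C\zeta(\|a_\ell-a'_\ell\|_2+\zeta).\tag{S.12}
$$

**Step 3: thinning.** We claim that the survivors split into at most $\exp(Cn_Tr^2)$ parts of $L^2$-diameter at most $Cr$. In Case 1 this follows from (S.12), Proposition S.2 and (S.2). In Case 2 use singletons and (S.2).

In Case 3, group the survivors by a point of $\mathcal F_r$ within $r$ of $\Psi$. For two survivors in one group, put $\Delta=\mu_{\Psi,a}-\mu_{\Psi',a'}$ and $U=\sum_\ell(a_\ell-a'_\ell)$. Since $\Psi$ depends on the scores only through their sum,

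$$
\Delta U\ge\lambda U^2-2r|U|,\qquad|\Delta|\le\Lambda|U|+2r .
$$

Summing (S.12) over $\ell$ gives $\mathbb E[\Delta U]\le C\zeta=Cr^2$. Hence $\|U\|_2\le Cr$ and $\|\Delta\|_2\le Cr$, which proves the claim.

By (S.10), each part has empirical diameter at most $\nu=C_2r$, for a fixed power of two $C_2$. Both $\tau$ and $\nu$ lie in $\mathcal R$ because $r$ is small. Thinning at radius $\nu$ keeps at most one function from each part. By maximality, it keeps some $\mu$ with $\|\mu-\mu^\circ\|_n\le\nu$. By (S.10) and (S.11), this function satisfies $\|\widehat g_\mu-g\|_2\le Cr$.

**Step 4: selection.** Condition on $\mathcal D_A$. On $\Omega$, Lemma S.2 bounds the risk of the winner of the list $(\zeta,\tau,\nu)$ by $Cr^2$. Condition further on the first half of $\mathcal D_T$, and apply Lemma S.2 to the at most $|\mathcal R|^3$ winners. With (S.7), this bounds the risk of $\widehat g$ on $\Omega$ by $Cr^2$. The complement of $\Omega$ contributes at most $\zeta^2\le r^2$. ∎

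## S3 Details for Section 4.3

### S3.1 Auxiliary results

**Lemma S.3.** *Let $P_w$, $w\in\{0,1\}^k$, be laws of $(W,Y)$ with a common $X$-marginal. Suppose all information given to the estimator, apart from the samples, is the same for every $w$. Let $J=J(X)$ be uniform on $\{1,\dots,k\}$, and suppose the law of $(W,Y)$ given $J=j$ depends only on $w_j$. Assume that its two versions have Kullback–Leibler divergence at most $C_0\alpha^2$, and that their regression functions differ by at least $c_0\alpha$ everywhere on $\{J=j\}$.*

*Put $n=n_T$ if the law of $W$ is free of $w$ or no unlabeled sample is observed. Otherwise put $n=n_A+n_T$. If $\alpha^2\le k/(2C_0n)$, every estimator has risk at least $c_0^2\alpha^2/8$ under some $P_w$.*

**Lemma S.4.** *For every $k$ there are $2k$ distinct points $x_{j,q}\in[0,1]^p$, with $j\le k$ and $q\in\{0,1\}$, having the following property. Let $K$ be sufficiently large in terms of $\beta$ and $p$. Given $y_0,y_1\in[0,1]$ and $|b_{j,q}|\le k^{-\beta/p}$, some function in the Hölder ball of order $\beta$ and radius $K$ equals $y_q+b_{j,q}$ at each $x_{j,q}$. Its values lie within $\max|b_{j,q}|$ of the interval between $y_0$ and $y_1$.*

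**Lemma S.5.** *Suppose $\Psi(t)$ is regular and not additive up to a link. After relabeling the coordinates, there are $s_0,s_1\in(0,1)$, $t_0,t_1\in(0,1)^{L-1}$, $u_0,u_1\in\mathbb R$ and $v_0,v_1\in\mathbb R^{L-1}$ such that*

$$
\nabla\Psi(s_i,t_{i'})\cdot(u_i,v_{i'})=(-1)^{i+i'},\qquad i,i'\in\{0,1\}.
$$

In all constructions below, $Y$ is Bernoulli given $W$. Bernoulli laws whose means differ by $O(\alpha)$ and stay in a fixed compact subinterval of $(0,1)$ have divergence $O(\alpha^2)$. This verifies the divergence condition of Lemma S.3 each time it is used.

**The checkerboard family.** Take the quantities in Lemma S.5 and put

$$
\Delta_{ii'}=\Psi(s_i+\alpha u_i,\ t_{i'}+\alpha v_{i'})-\Psi(s_i,t_{i'}).
$$

For $\alpha$ below a constant depending on $\Psi$, all these points are interior and $(-1)^{i+i'}\Delta_{ii'}\in[\alpha/2,2\alpha]$. Let $(I,I')$ have probabilities $\pi_{ii'}\propto1/|\Delta_{ii'}|$, so that $\pi_{ii'}\ge1/16$. Let $J$ be independent of $(I,I')$ and uniform on $\{1,\dots,k\}$. Put $Q=I+I'\bmod2$, and define

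$$
X=(J,Q),\qquad Z_1=(J,I),\qquad Z_\ell=(J,I')\quad(\ell\ge2),
$$

$$
a_1=s_I+w_J\alpha u_I,\qquad a_{-1}=t_{I'}+w_J\alpha v_{I'} .
$$

The matrix $(\pi_{ii'}\Delta_{ii'})$ is a multiple of $((-1)^{i+i'})$, so its row and column sums vanish. Hence no $\mathbb E[Y\mid Z_\ell]$ depends on $w$. The law of $W$ is also free of $w$. The overlap is at most $2k$, because each $Z_\ell$ takes $2k$ values.

Changing $w_j$ changes $g(j,q)$ by between $\alpha/2$ and $2\alpha$ in absolute value. By Lemma S.3,

$$
\text{the minimax risk over this family is at least }c\alpha^2\quad\text{if}\quad\alpha^2\le c\min\{1,k/n_T\}.\tag{S.13}
$$

### S3.2 Proofs of the results

*Proof of Theorem 3.* (i) For a singleton $\mathcal F$ we have $\phi_{n_T}^{\mathcal F}\le C\omega_{n_T}(1)\le C\omega_{n_T}(d)$. Theorem 1 gives the upper bound.

For the lower bound, put $y=\max\{1,n_T/d\}$, $N=\lceil16y^{1/8}\rceil$ and $\alpha^2=c_1(\log N)/y$. Let $J$ be uniform on $\{1,\dots,d\}$, and let $\Xi$ be independent and uniform on $\{-1,1\}^N$. Set $X=(J,\Xi)$ and $Z_1=Z_2=J$, so that the overlap is $d$. Fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-1/2,1/2)$, with $\chi(0)=1$. Define

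$$
\Psi\{t,(j,\xi)\}=\frac38+\frac{t_1+t_2}8+\alpha\sum_{m=1}^N\xi_m\,\chi(Nt_1-m).
$$

Since $\alpha^2N^4\le Cc_1$, this function is regular with $\lambda=1/16$ and $\Lambda=1$ when $c_1$ is a small universal constant. For $w\in\{1,\dots,N\}^d$, take $a_1(j)=w_j/N$ and $a_2=1-a_1$. Then $g(X)=1/2+\alpha\Xi_{w_J}$, and both exact black boxes equal $1/2$.

Draw $w$ uniformly, and condition on all its coordinates except $w_j$. Compare with the law under which $g=1/2$ on $\{J=j\}$. This bounds the mutual information between $w_j$ and $\mathcal D_T$ by $4n_T\alpha^2/d\le(\log N)/4$. Since $N\ge16$, Fano's inequality shows that any decoder of $w_j$ errs with probability at least $1/2$.

Distinct values of $w_j$ give functions at squared distance $2\alpha^2/d$ on $\{J=j\}$. Decoding by the nearest function shows that the expected loss on this event is at least $\alpha^2/(4d)$. Summing over $j$ gives risk at least $\alpha^2/4\ge c\,\omega_{n_T}(d)$.

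(ii) Let $a,a'$ solve (4), and put $U=\sum_\ell\psi_\ell(a_\ell)$ and $U'=\sum_\ell\psi_\ell(a'_\ell)$. Conditioning the $\ell$th summand on $Z_\ell$ gives $\mathbb E[\{\sigma(U)-\sigma(U')\}(U-U')]=0$. Since $\sigma$ is strictly increasing, $U=U'$ almost surely. Every solution of (4) therefore yields the true $g$.

(iii) For finite $d$, apply (S.13) with $k=\lfloor d/2\rfloor$. The case $d=\infty$ follows by monotonicity in $d$. ∎

*Proof of Theorem 4.* Let $x_{j,q}$ and $z_{j,q}$ be the points of Lemma S.4 in dimensions $p_X$ and $p_Z$. We use four families. In the first three, $(J,Q)$ is uniform on $\{1,\dots,k\}\times\{0,1\}$, $X=x_{J,Q}$, and $b=(-1)^Q\alpha w_J$, which has mean zero. Unless specified otherwise, $\gamma=0$ and each $Z_\ell$ is constant with score $1/2$. The overlap in these three families is one.

1. Let $Z_1$ take two fixed values, with scores $1/4$ and $3/4$. Given $X$, the second has probability $1/2+b$. The exact black boxes are free of $w$, and $g$ is an affine function of $b$ with slope in $[\lambda/2,1]$. Take $k=\lceil n_A^{1-\rho_g}\rceil$ and $\alpha=ck^{-\beta_g/p_X}$. Lemma S.3, with $n\le2n_A$, gives the lower bound $cn_A^{-\rho_g}$.

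2. Let $\gamma(X)=b$. The exact black boxes are a constant free of $w$. Take $k=\lceil n_T^{1-\rho_\gamma}\rceil$ and $\alpha=ck^{-\beta_\gamma/p_X}$. Lemma S.3 gives $cn_T^{-\rho_\gamma}$.

3. Let $Z_1=z_{J,Q}$ and $a_1=1/2+b$. Set every black box equal to $\Psi_0(1/2,\dots,1/2)$, so that its error is at most $\Lambda\alpha$. Take $k=\lceil n_T^{1-\rho_a}\rceil$ and $\alpha=c\min\{\epsilon,k^{-\beta_a/p_Z}\}$. Lemma S.3 gives $c\min\{\epsilon^2,n_T^{-\rho_a}\}$.

4. For $d\ge2$, use the checkerboard family for $\Psi_0$. Encode the values of $X$ by $x_{j,q}$ and those of $Z_\ell$ by $z_{j,i}$. Take $k=\min\{\lfloor d/2\rfloor,\lceil n_T^{1-\rho_a}\rceil\}$ and $\alpha=c\sqrt{k/n_T}$, which is at most a small multiple of $k^{-\beta_a/p_Z}$. Then (S.13) gives $c\min\{d/n_T,n_T^{-\rho_a}\}$. For $d=1$, this bound already follows from family 2.

It remains to check membership in the classes. The condition on $\rho_g$ is equivalent to $\beta_g/p_X\le\min\{\beta_a/p_Z,\beta_\gamma/p_X\}$. In each family, therefore, $g(x_{j,q})$ is a constant $y_q\in[1/4,3/4]$ plus at most a small multiple of $k^{-\beta_g/p_X}$. Lemma S.4 gives a version of $g$ in $\mathcal G$. It likewise extends the scores and $\gamma$ to members of their classes.

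The maximum of the four bounds is at least a constant times the expression in the theorem. ∎

*Proof of Proposition 1.* Let $X=(J,Q)$ be uniform and $b=(-1)^Q\alpha w_J$. Fix a small constant $\alpha$, and take $k\ge Cn_T$. In each case Lemma S.3 gives a lower bound that does not depend on $n_T$.

(a) Use family 3 above, with no smoothness restriction.

(b) Take $\Psi(t)=(1+t_1)(1+t_2)/5$, $Z_\ell\in\{0,1\}$ and $a_\ell(z)=z$. Given $X$, let $Z_1$ and $Z_2$ be uniform bits that agree with probability $1/2+b$. Unconditionally they are independent. The exact black boxes and the laws of $(X,Z_\ell)$ are free of $w$, while $g=9/20+b/10$.

(c) Take $\Psi(t)=1/2+(t_1-1/2)(t_2-1/2)$. Let $J,I,I'$ be independent and uniform, with $I,I'\in\{0,1\}$ and $Q=I+I'\bmod2$. Set $Z_1=(J,I)$, $Z_2=I'$, $a_1=1/2+(-1)^I\alpha w_J$ and $a_2=1-I'$. The feature sets are independent and both exact black boxes equal $1/2$, while $g=1/2+b/2$. ∎

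## S4 Proof for Section 5

*Proof of Theorem 5.* Given $r\le1$, partition $[0,1]^{p_0}$ into $N\le Cr^{-p_0/\beta}$ cubes of side at most $(r/K)^{1/\beta}$. Let $\bar S$ be the center of the cube containing $S$, and put $\bar Z_\ell=(\bar S,V_\ell)$. Every admissible score is uniformly within $r$ of $a_\ell(\bar S,V_\ell)$.

The density of $(\bar S,V_1,\dots,V_L)$ with respect to the induced product measure lies in $[1/B,B]$, as do all its marginals. Given $\bar S$, the joint law of $(V_\ell,V_{-\ell})$ therefore has density at most $B^4$ with respect to the product of its two marginals.

The conditional expectation operator from $L^2(\bar Z_{-\ell})$ to $L^2(\bar Z_\ell)$ is a direct sum over the cubes when $L\ge2$, and has rank one when $L=1$. Its squared Hilbert–Schmidt norm is thus at most $NB^8$. Hence $\bar d\le NB^8/\theta^2$. If $r^2\ge(n_T^{-1}\log n_T)^{2\beta/(2\beta+p_0)}$, then

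$$
\bar d\log(e/r)\le Cr^{-p_0/\beta}\log n_T\le Cn_Tr^2 .
$$

The proofs of Theorem 1 and of Case 1 of Theorem 2 used $\omega_{n_T}(d)$ only to obtain this inequality for the count in Proposition S.2. They therefore apply with these $\bar Z_\ell$, after restricting $\mathcal S$ in Theorem 1 to admissible scores.

For the lower bound, use the checkerboard family with $S=x_{J,0}$ from Lemma S.4, $V_1=I$ and $V_2=I'$. Its density with respect to the product of the uniform laws is $4\pi_{II'}\in[1/4,4]$. Take $k=\lceil n_T^{p_0/(2\beta+p_0)}\rceil$ and $\alpha=ck^{-\beta/p_0}$. For each value of the bit, extend the perturbation of the score in $s$ by Lemma S.4 with $y_0=y_1=0$. By scaling, its Hölder constant is at most $K$ when $c$ is small. Now (S.13) gives the result. ∎

## S5 Proofs of auxiliary results

*Proof of Lemma S.1.* Write $Tv=\mathbb E[v(V)\mid U]$ and $T_\kappa v=\mathbb E[\kappa v(V)\mid U]$. Let $T_\kappa=O|T_\kappa|$ be the polar decomposition, and let $\mathcal E_\kappa$ be the spectral subspace of $|T_\kappa|$ for $(\sqrt{2\theta},\infty)$. The norm bound on its orthogonal complement is immediate, so only the dimension needs proof.

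Take orthonormal $\psi_1,\dots,\psi_m\in\mathcal E_\kappa$, and put $\varphi_i=O\psi_i$. The $\varphi_i$ are orthonormal in $L^2(U)$. Regard $\varphi$ and $\psi$ as random vectors in $\mathbb R^m$, with Euclidean norm $|\cdot|$. Then

$$
m\sqrt{2\theta}\le\sum_i\langle\varphi_i,T_\kappa\psi_i\rangle=\mathbb E[\kappa\,\varphi^\top\psi]\le\mathbb E|\varphi^\top\psi| .
$$

Put $A_{ij}=\varphi_i\varphi_j/|\varphi|$ and $B_{ij}=\psi_i\psi_j/|\psi|$, with $0/0=0$. Cauchy–Schwarz and $\mathbb E[|\varphi||\psi|]\le m$ give

$$
2\theta m\le\mathbb E\frac{(\varphi^\top\psi)^2}{|\varphi||\psi|}=\sum_{i,j}\langle A_{ij},TB_{ij}\rangle .\tag{S.14}
$$

We have $\sum_{i,j}\|A_{ij}\|_2^2=\sum_{i,j}\|B_{ij}\|_2^2=m$. For any $f\in L^2(U)$, Bessel's inequality gives

$$
\sum_{i,j}\langle A_{ij},f\rangle^2=\sum_j\sum_i\Big\langle\varphi_i,\frac{f\varphi_j}{|\varphi|}\Big\rangle^2\le\sum_j\Big\|\frac{f\varphi_j}{|\varphi|}\Big\|_2^2\le\|f\|_2^2,
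$$

and the same holds for the $B_{ij}$.

Let $f_1,\dots,f_{d'}$, with $d'\le d$, be an orthonormal basis of the subspace $\mathcal E$ defining $d(U,V)$. Split each $B_{ij}$ in (S.14) into its components in $\mathcal E$ and $\mathcal E^\perp$. The latter contribute at most $\theta m$. The former contribute

$$
\sum_{l\le d'}\sum_{i,j}\langle A_{ij},Tf_l\rangle\langle B_{ij},f_l\rangle\le\sum_{l\le d'}\|Tf_l\|_2\|f_l\|_2\le d .
$$

Thus $2\theta m\le\theta m+d$, which gives $m\le d/\theta$. ∎

*Proof of Lemma S.2.* Put $\xi_h=\{U-h(X)\}^2-\{U-m(X)\}^2$. Then $|\xi_h|\le1$, $\mathbb E\xi_h=\|h-m\|_2^2$ and $\mathbb E\xi_h^2\le4\mathbb E\xi_h$. Apply (S.8) at sample size $n$, with a union bound. With the stated probability, the empirical mean of every $\xi_h$ is within $\frac12\mathbb E\xi_h+5x/n$ of $\mathbb E\xi_h$. Comparing $\widehat h$ with any $h$ gives the first claim. Integrating the tail gives the second. ∎

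*Proof of Lemma S.3.* This is Assouad's argument. Two values of $w$ that differ only at $j$ give data laws with divergence at most $C_0n\alpha^2/k\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For any estimate, the two losses on $\{J=j\}$ sum to at least $c_0^2\alpha^2/(2k)$. The average of the two expected losses is therefore at least $c_0^2\alpha^2/(8k)$. Average over $w$ and sum over $j$. ∎

*Proof of Lemma S.4.* Choose the points at mutual distance at least $ck^{-1/p}$, with first coordinate at most $1/3$ for $q=0$ and at least $2/3$ for $q=1$. Use a fixed smooth step in the first coordinate to pass from $y_0$ to $y_1$ between these two slabs. At each $x_{j,q}$, add a smooth bump of height $b_{j,q}$ and radius $ck^{-1/p}/3$. The supports are separated by a constant times their radius. By scaling, the sum of the bumps has Hölder norm bounded in terms of $\beta$ and $p$. ∎

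*Proof of Lemma S.5.* We assume that no such configuration exists, and deduce that $\Psi$ is additive up to a link.

Single out any coordinate and write it first. Suppose the gradients of $\Psi$ in the remaining coordinates are linearly independent at interior points $(s_0,t)$ and $(s_1,t)$. Choose $v_0$ whose inner products with them are $1$ and $-1$. Then $t_0=t_1=t$, $u_0=u_1=0$ and $v_1=-v_0$ form a configuration, a contradiction. Hence each ratio $\partial_i\Psi/\partial_j\Psi$ depends only on coordinates $i$ and $j$.

For $j\ge2$, write $R_j(s,y)$ for $\partial_j\Psi/\partial_1\Psi$ when coordinate $1$ equals $s$ and coordinate $j$ equals $y$. Suppose that, at interior points,

$$
R_j(s_0,y_0)R_j(s_1,y_1)\ne R_j(s_0,y_1)R_j(s_1,y_0).
$$

Let $t_{i'}$ have the value $y_{i'}$ in coordinate $j$ and $1/2$ elsewhere. Let $v_{i'}$ have an unknown value $z_{i'}$ in coordinate $j$ and zero elsewhere. The required equations become

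$$
u_i+R_j(s_i,y_{i'})z_{i'}=(-1)^{i+i'}/\partial_1\Psi(s_i,t_{i'}),\qquad i,i'\in\{0,1\}.
$$

The homogeneous system implies $R_j(s_i,y_0)z_0=R_j(s_i,y_1)z_1$ for both $i$. This forces $z_0=z_1=0$, and then $u_0=u_1=0$. The four equations in four unknowns are thus solvable, again a contradiction.

It follows that $R_j(s,y)=p_j(y)/q_j(s)$ for positive continuous functions with $q_j(1/2)=1$. By continuity, this holds on the closed square. For distinct $j,j'\ge2$, the ratio $R_j/R_{j'}$ does not depend on $s$. Hence all the $q_j$ equal one function, which we call $p_1$.

Put $\psi_\ell(y)=\int_0^yp_\ell$. In the coordinates $\psi_1,\dots,\psi_L$, which range over a box, all partial derivatives of $\Psi$ coincide. Therefore $\Psi$ is constant on each convex slice on which $\sum_\ell\psi_\ell$ is constant, so $\Psi=\sigma(\sum_\ell\psi_\ell)$. Restricting to the diagonal of the box shows that $\sigma$ is continuous and strictly increasing. ∎
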